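# A Short Proof of Conditional Coverage for Value at Risk Estimation via Conformal Quantile Regression Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time estimates of Value at Risk (VaR) should be reliable in the market state that is actually observed. Wang, Liang, Zhang and Zhu (2026) show that a conformally calibrated quantile regression forest has this property asymptotically. We give a short, self-contained proof of their theorem. Both the forest and the calibration step compute a weighted quantile of independent variables, so one second-moment inequality controls the coverage of each. The proof needs no consistency of the estimated quantile, no moment condition, no strict monotonicity and no densities. The same tools give their $L^2$ consistency theorem. We also show that their pointwise consistency theorem can fail on the boundary of the support, and we prove a corrected version.

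## 1. Introduction

An institution that monitors VaR during the trading day needs an estimate that is exceeded with the right probability given the current risk factors. Wang, Liang, Zhang and Zhu (2026), henceforth WLZZ, construct such an estimate in the offline simulation framework of Hong and Jiang (2019). They train a quantile regression forest (QRF) on simulated losses and shift its output by a conformal correction. Their analysis culminates in their Theorem 3, which we regard as the main theorem. It states that the conditional coverage converges to the target level, outside a set of risk factors of vanishing probability.

The existing proof has five stages. It imports the consistency of the forest's distribution function from Meinshausen (2006). It inverts that function to obtain pointwise consistency of the quantile (WLZZ, Theorem 1). It upgrades this to $L^2$ consistency by uniform integrability (WLZZ, Theorem 2). It then relies on Sesia and Candès (2020) to show that the correction vanishes, and finally to convert the error in the quantile back into an error in coverage. The argument thus begins and ends with probabilities, but passes through the scale of losses in between. That passage requires strict monotonicity, a moment bound and a lower bound on the density of the conformity scores.

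In this paper, we prove the theorem without leaving the probability scale. Our contributions are threefold.

1. We prove the main theorem of WLZZ under fewer assumptions and with a finite-sample bound (Theorem 2). The proof rests on two short lemmas, one on weighted quantiles and one on leaf diameters. Beyond basic probability, the only result we quote is the Glivenko–Cantelli theorem for boxes.

2. We derive the $L^2$ consistency theorem of WLZZ from the same lemmas (Theorem 1). The coverage theorem no longer depends on it.

3. We show that the pointwise theorem of WLZZ is false as stated, and we prove it for honest forests at interior points and on box supports (Section 6). Neither of our two theorems uses it.

### 1.1. Literature Review

Each ingredient of the proof has antecedents, which we group under three headings.

**Quantile regression forests.** Meinshausen (2006) introduces QRF and studies its consistency for covariates on the unit cube. Elie-Dit-Cosaque and Maume-Deschamps (2020) point out that his proof treats the weights as nonrandom, and they analyze response-dependent trees with much larger leaves. Bladt and Lemvig (2026) give elementary consistency proofs for honest regression trees on the cube. The bias–variance calculation in our Lemma 1 is the classical one for local averages (Stone, 1977).

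**Leaf diameters.** The usual argument counts the cuts in each coordinate along the path to a fixed point (Meinshausen, 2006; Wager and Athey, 2018); see Bettinger et al. (2026) for a recent study of such trees. We follow the probability-weighted sum of cell diameters instead. This device is used for median trees by Devroye et al. (1996, Chapter 20) and for $k$-d trees by Bazzani and Dasgupta (2026, Section 4.3). Lemma 2 adapts it to random coordinates and arbitrary balanced cuts.

**Conformalized quantile regression.** The method is due to Romano et al. (2019). Sesia and Candès (2020) prove its asymptotic conditional coverage, in the sense of Lei et al. (2018), by comparing fitted and oracle scores. Bounding the coverage of a calibration quantile by testing a single threshold is standard (see, e.g., Duchi, 2025, Section 2.1). The closest work is Isaev et al. (2026, Proposition 3), who use the nesting of prediction sets to bound the $L^1$ coverage error without locating the correction. The last step of our proof of Theorem 2 uses the same idea. Their result assumes an $L^1$ bound on the error of the fitted quantiles, and conditional distribution functions that are Lipschitz in the response. Applying it here would therefore need extra hypotheses as well as a consistency theorem for the forest. We need neither, because we bound the coverage of the forest directly.

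Section 2 fixes the problem, and Sections 3 and 4 recall the two estimators. Section 5 contains the main proofs, Section 6 treats pointwise consistency, and Section 7 closes.

## 2. Problem Formulation

Let $X\in\mathbb R^\nu$ be the risk factors at the monitoring time, with law $\mu$ and support $\mathcal X$. Let $Y\in\mathbb R$ be the portfolio loss at the risk horizon, and write $F(y\mid x)=\mathbb P(Y\le y\mid X=x)$. For $\alpha\in(0,1)$, the conditional VaR is
$$
v_\alpha(x)=\inf\{y:F(y\mid x)\ge\alpha\}.
$$

The offline data are independent copies of $(X,Y)$. The first $n$ pairs are used for training and a further $m$ for calibration, where $m\to\infty$ as $n\to\infty$. The online pair $(X,Y)$ is independent of the entire offline stage.

## 3. The QRF Estimator

A *box* is a product of intervals. For a box $R$ with side lengths $\ell_1(R),\dots,\ell_\nu(R)$, the $\ell_1$ diameter is $\operatorname{diam}R=\sum_j\ell_j(R)$. Fix a box $R_0\supseteq\mathcal X$. A tree partitions $R_0$ by recursive axis-parallel cuts, so each node has a box as its cell.

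The forest consists of $B$ trees grown from the training data and auxiliary randomness, where $B$ may depend on $n$. Let $R_b(x)$ be the leaf of tree $b$ that contains $x$. The weights and the QRF estimator are
$$
w_i(x)=\frac1B\sum_{b=1}^B\frac{\mathbf 1\{X_i\in R_b(x)\}}{\#\{j\le n:X_j\in R_b(x)\}},
\qquad
\hat v_\alpha(x)=\inf\Big\{y:\sum_{i=1}^n w_i(x)\mathbf 1\{Y_i\le y\}\ge\alpha\Big\}.
$$

Let $k_n$ and $K_n$ be the smallest and largest numbers of training points in a leaf of the forest, and put $D_n(x)=B^{-1}\sum_b\operatorname{diam}R_b(x)$. The definition of the weights gives
$$
\sum_i w_i(x)=1,\qquad 0\le w_i(x)\le \frac1{k_n},\qquad \sum_i w_i(x)\|X_i-x\|_1\le D_n(x). \tag{1}
$$

## 4. The Conformal QRF Estimator

The conformity scores are $E_i=Y_i-\hat v_\alpha(X_i)$ for $n<i\le n+m$. Let $q$ be their empirical $a_m$-quantile, where $a_m\in(0,1]$ and $a_m\to\alpha$. WLZZ take $a_m=\alpha$. The usual conformal level $\lceil\alpha(m+1)\rceil/m$ is also allowed once it is at most one.

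The conformal QRF estimator and its conditional coverage are
$$
\hat v^{\mathrm c}_\alpha(x)=\hat v_\alpha(x)+q,\qquad c_n(x)=F\big(\hat v^{\mathrm c}_\alpha(x)\mid x\big).
$$
Thus $c_n(x)$ is the probability that $Y\le\hat v^{\mathrm c}_\alpha(x)$, given $X=x$ and the offline stage.

## 5. Theoretical Guarantees

We number the assumptions as WLZZ do.

**Assumption 1.** The support $\mathcal X$ is bounded.

Accordingly we take $R_0$ bounded and write $\Delta=\operatorname{diam}R_0$. WLZZ also require a density bounded above and below, which we use only in Section 6.

**Assumption 2.** As $n\to\infty$, $k_n\to\infty$ and $K_n/n\to0$ in probability.

This includes the case of deterministic bounds on the leaf sizes.

**Assumption 3.** There are constants $C_0>0$ and $\gamma\in(0,1/2]$ with the following properties. Given the cell of a node and that the node is split, each coordinate is the split variable with probability at least $C_0$. Each child receives at least a fraction $\gamma$ of the training points of its parent.

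The probability must be read node by node in this way. Otherwise a tree could draw one coordinate at the root and never cut any other.

**Assumption 4.** There is a constant $C$ such that $|F(y\mid x)-F(y\mid x')|\le C\|x-x'\|_1$ for all $y\in\mathbb R$ and $x,x'\in\mathcal X$.

We call the forest *honest* if, given $X_1,\dots,X_n$, the collection of trees is independent of $Y_1,\dots,Y_n$. This covers the honesty condition in Theorems 2 and 3 of WLZZ.

Our first lemma will be applied both to the forest and to the calibration step.

**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent real random variables, and let $w_1,\dots,w_N\in[0,1/k]$ be constants with sum one. For $a\in(0,1]$, put*
$$
\hat G(y)=\sum_i w_i\mathbf 1\{Z_i\le y\},\qquad Q=\inf\{y:\hat G(y)\ge a\}.
$$
*Let $G$ be a distribution function with $|\mathbb E\hat G(y)-G(y)|\le h$ for all $y$, and set $\varepsilon=h+k^{-1/2}$.*

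*(i) If $G(y)>a$, then $\mathbb P(Q>y)\le\varepsilon^2/(G(y)-a)^2$. If $G(y)<a$, the same bound holds for $\mathbb P(Q\le y)$.*

*(ii) If $G$ is continuous, then $\mathbb E|G(Q)-a|\le3\varepsilon$.*

*Proof.* Since $\operatorname{Var}\hat G(y)\le\sum_iw_i^2\le1/k$, we have $\mathbb E(\hat G(y)-G(y))^2\le\varepsilon^2$. Moreover, $Q\le y$ if and only if $\hat G(y)\ge a$. Each event in (i) therefore forces $|\hat G(y)-G(y)|\ge|G(y)-a|$, and Markov's inequality gives (i).

For (ii), let $s>0$. If $a+s<1$, choose $y$ with $G(y)=a+s$. Then $G(Q)>a+s$ implies $Q>y$, so $\mathbb P(G(Q)>a+s)\le\varepsilon^2/s^2$. If $a+s\ge1$, this event is empty. In the same way, $\mathbb P(G(Q)<a-s)\le\varepsilon^2/s^2$. Hence
$$
\mathbb E|G(Q)-a|\le\int_0^\infty\min\{1,2\varepsilon^2/s^2\}\,ds=2\sqrt2\,\varepsilon\le3\varepsilon. \qquad\square
$$

The second lemma controls the bias of the forest. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$. The Glivenko–Cantelli theorem for boxes states that
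$$
\mathbb E\sup_{R\text{ a box}}|\mu_n(R)-\mu(R)|\to0,
$$
uniformly over all probability measures $\mu$ on $\mathbb R^\nu$ (Vapnik and Chervonenkis, 1971; Devroye et al., 1996, Chapters 12–13).

**Lemma 2.** *Under Assumptions 1–3, $\mathbb E D_n(X)\to0$.*

*Proof.* Let $\eta_n=\sup_R|\mu_n(R)-\mu(R)|+K_n/n$, so that $\mathbb E\eta_n\to0$. Fix a tree. Truncating it at depth $t$ partitions $R_0$ into at most $2^t$ cells. Let
$$
S_t=\sum_R\mu(R)\operatorname{diam}R,
$$
summed over these cells. We bound the contribution of one such cell $R$ to $S_t-S_{t+1}$.

If $R$ is a leaf, the contribution is zero. Since $\mu(R)\le\eta_n$, this is at least $\gamma C_0\,\mu(R)\operatorname{diam}R-2\Delta\eta_n$.

Otherwise $R$ is cut along a coordinate $J$ into $R'$ and $R''$, whose $J$th sides satisfy $\ell'+\ell''=\ell_J(R)$. Passing to $R'$ lowers the diameter by $\ell''$, and passing to $R''$ lowers it by $\ell'$. Each child has $\mu$-mass at least $\gamma\mu_n(R)-\eta_n\ge\gamma\mu(R)-2\eta_n$. The contribution is therefore
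$$
\mu(R')\ell''+\mu(R'')\ell'\ \ge\ \gamma\mu(R)\,\ell_J(R)-2\Delta\eta_n .
$$
By Assumption 3, the mean of $\ell_J(R)$, given $R$ and that it is split, is at least $C_0\sum_j\ell_j(R)=C_0\operatorname{diam}R$.

Summing over the cells and taking expectations gives
$$
\mathbb ES_{t+1}\le(1-\gamma C_0)\,\mathbb ES_t+2^{t+1}\Delta\,\mathbb E\eta_n,\qquad S_0=\Delta .
$$
The leaves refine the truncated partition and $X$ is independent of the tree, so the leaf containing $X$ has expected diameter at most $\mathbb ES_t$. Iterating the recursion and averaging over the trees, we obtain
$$
\mathbb ED_n(X)\le\Delta\big\{(1-\gamma C_0)^t+2^{t+1}\mathbb E\eta_n\big\}\qquad\text{for every }t .
$$
Let $n\to\infty$ and then $t\to\infty$. $\square$

The proof also works if the balance condition counts points of a bootstrap resample. One adds to $\eta_n$ the largest discrepancy over boxes between $\mu_n$ and the empirical measure of the resample. Its mean tends to zero by the same Glivenko–Cantelli theorem, applied conditionally on the data.

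We now connect the lemmas. Suppose that Assumptions 1–4 hold and the forest is honest, and condition on
$$
\mathcal G=\sigma(X,\ X_1,\dots,X_n,\ \text{the trees}).
$$
The weights $w_i(X)$ become constants, and $Y_1,\dots,Y_n$ are independent with distribution functions $F(\cdot\mid X_i)$. By (1) and Assumption 4,
$$
\Big|\sum_iw_i(X)F(y\mid X_i)-F(y\mid X)\Big|\le CD_n(X)\qquad\text{for all }y.
$$
So Lemma 1 applies given $\mathcal G$, with
$$
Q=\hat v_\alpha(X),\qquad a=\alpha,\qquad G=F(\cdot\mid X),\qquad \varepsilon=e_n(X):=CD_n(X)+k_n^{-1/2}. \tag{2}
$$
By Lemma 2 and Assumption 2, $\mathbb Ee_n(X)\to0$.

Part (i) of Lemma 1 now yields consistency, and part (ii) yields coverage. Only consistency needs the next two assumptions.

**Assumption 5.** For every $x\in\mathcal X$, the function $F(\cdot\mid x)$ is strictly increasing.

**Assumption 6.** There are $p>2$ and $M<\infty$ such that $\mathbb E[|Y|^p\mid X=x]\le M$ for all $x\in\mathcal X$.

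**Theorem 1** (WLZZ, Theorem 2). *If Assumptions 1–6 hold and the forest is honest, then $\mathbb E(\hat v_\alpha(X)-v_\alpha(X))^2\to0$.*

*Proof.* Write $T_n(s)=\mathbb P(|\hat v_\alpha(X)-v_\alpha(X)|>s)$. The mean squared error equals $\int_0^\infty2sT_n(s)\,ds$, and we apply dominated convergence to this integral.

**Step 1: Convergence of the integrand.** Fix $s>0$. By the definition of $v_\alpha$ and Assumption 5,
$$
g(x)=\min\big\{F(v_\alpha(x)+s\mid x)-\alpha,\ \ \alpha-F(v_\alpha(x)-s\mid x)\big\}>0 .
$$
Since $e_n(X)/g(X)\to0$ in probability, Lemma 1(i) and (2) give
$$
T_n(s)\le\mathbb E\min\{1,\,2e_n(X)^2/g(X)^2\}\to0 .
$$

**Step 2: Domination.** Let $\beta=\min\{\alpha,1-\alpha\}$ and $y>0$. A distribution whose $\alpha$-quantile lies outside $[-y,y]$ puts mass at least $\beta$ outside $[-y,y]$. Thus
$$
\beta\,\mathbf 1\{|\hat v_\alpha(X)|>y\}\le\sum_iw_i(X)\mathbf 1\{|Y_i|>y\},\qquad
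\beta\,\mathbf 1\{|v_\alpha(X)|>y\}\le\mathbb P(|Y|>y\mid X).
$$
Given $\mathcal G$, both right-hand sides have mean at most $My^{-p}$. Taking $y=s/2$ gives $T_n(s)\le\min\{1,2^{p+1}M\beta^{-1}s^{-p}\}$. This bound is integrable against $2s\,ds$ because $p>2$. $\square$

We turn to the main theorem. Its proof does not use Theorem 1.

**Theorem 2** (WLZZ, Theorem 3, with fewer assumptions). *Suppose that Assumptions 1–4 hold, the forest is honest, and $F(\cdot\mid x)$ is continuous for every $x\in\mathcal X$. Then*
$$
\mathbb E|c_n(X)-\alpha|\ \le\ r_n:=6\,\mathbb Ee_n(X)+\frac3{\sqrt m}+|a_m-\alpha|\ \longrightarrow\ 0. \tag{3}
$$
*Consequently, there are random sets $\Lambda_n\subseteq\mathcal X$ such that*
$$
\mathbb P(X\in\Lambda_n)\ge1-\sqrt{r_n}\qquad\text{and}\qquad\sup_{x\in\Lambda_n}|c_n(x)-\alpha|\le\sqrt{r_n}.
$$

*Proof.* Let $c_n^0(x)=F(\hat v_\alpha(x)\mid x)$ be the coverage before calibration.

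**Step 1: Conditional coverage before calibration.** Lemma 1(ii) and (2) give
$$
\mathbb E|c_n^0(X)-\alpha|\le3\,\mathbb Ee_n(X).
$$

**Step 2: Average coverage after calibration.** Given the training data and the trees, the scores are independent with common distribution function
$$
H(s)=\int F(\hat v_\alpha(x)+s\mid x)\,\mu(dx),
$$
which is continuous by dominated convergence. Lemma 1(ii), with equal weights, $k=m$ and $h=0$, gives $\mathbb E|H(q)-a_m|\le3/\sqrt m$. Note that $H(q)=\int c_n\,d\mu$.

**Step 3: Combining the two bounds.** The shift $q$ is the same for every $x$. Hence $c_n-c_n^0$ is everywhere nonnegative if $q\ge0$, and everywhere nonpositive if $q\le0$. It follows that
$$
\int|c_n-c_n^0|\,d\mu=\Big|H(q)-\int c_n^0\,d\mu\Big|\le|H(q)-\alpha|+\int|c_n^0-\alpha|\,d\mu .
$$
By the triangle inequality,
$$
\int|c_n-\alpha|\,d\mu\le2\int|c_n^0-\alpha|\,d\mu+|H(q)-\alpha| .
$$
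Taking expectations and using Steps 1 and 2 proves (3). Finally, set $\Lambda_n=\{x\in\mathcal X:|c_n(x)-\alpha|\le\sqrt{r_n}\}$. Markov's inequality gives $\mathbb P(X\notin\Lambda_n)\le\sqrt{r_n}$. $\square$

WLZZ assume a conditional density, which makes $F(\cdot\mid x)$ continuous, so Theorem 2 contains their Theorem 3. Assumptions 5 and 6, the bounds on the density of $X$, and the lower bound on the density of the scores are all unnecessary. If coverage is instead averaged over the offline stage, the same conclusion holds, because Jensen's inequality preserves (3) when $c_n(x)$ is replaced by $\mathbb Ec_n(x)$.

## 6. Pointwise Consistency

Theorem 1 of WLZZ asserts that $\hat v_\alpha(x)\to v_\alpha(x)$ in probability at every $x\in\mathcal X$. Its hypotheses are Assumptions 1–5 and a density of $X$ that lies between two positive constants on $\mathcal X$. Its proof applies a result for the unit cube to a general bounded support. The following example shows that the assertion can then fail, even for an honest forest.

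**Example.** Let $X$ be uniform on $[0,1]\cup[2,3]$, and let $Y=\mathbf 1\{X\ge2\}+\xi$ with $\xi$ standard normal and independent of $X$. All the distributional hypotheses hold, with $C=1$, and $v_{1/2}(1)=0$.

For $n\ge4$, put $k=\lfloor\sqrt n\rfloor$ and divide the ordered covariates into consecutive blocks with sizes in $[2k,4k)$. With probability tending to one, each of the two intervals holds at least $3k$ points. In that case, choose the blocks so that one of them consists of the last $k$ points in $[0,1]$ and the first $k$ points in $[2,3]$.

Grow a single tree by halving the list of blocks as evenly as possible, until each leaf is one block. A child receives at least a third of its parent's blocks, and hence at least a sixth of its points. The tree is honest and satisfies Assumptions 2 and 3, with $C_0=1$ and $\gamma=1/6$.

The leaf containing $x=1$ is the block that straddles the gap. Apply Lemma 1(i) given the covariates, with $h=0$ and $G(y)=\{\Phi(y)+\Phi(y-1)\}/2$, where $\Phi$ is the standard normal distribution function. Since $G$ is strictly increasing and $G(1/2)=1/2$, we obtain $\hat v_{1/2}(1)\to1/2\neq v_{1/2}(1)$ in probability.

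For honest forests, this failure is confined to the boundary.

**Proposition 1.** *Suppose that Assumptions 1–5 hold, the forest is honest, and $X$ has a density with values in $[f_-,f_+]\subset(0,\infty)$ on $\mathcal X$. Let $x$ be an interior point of $\mathcal X$, or any point of $\mathcal X$ if $\mathcal X$ is a box. Then $\hat v_\alpha(x)\to v_\alpha(x)$ in probability.*

*Proof.* There is $\kappa>0$ such that $\mu(R)\ge\kappa\operatorname{vol}(R)$ for every box $R$ with $x\in R\subseteq R_0$. If $\mathcal X$ is a box, take $R_0=\mathcal X$ and $\kappa=f_-$. Otherwise $\mathcal X$ contains a cube centered at $x$ with half-side $\rho\le\Delta$. Its intersection with $R$ has $j$th side at least $\min\{\ell_j(R),\rho\}\ge\rho\,\ell_j(R)/\Delta$, so we may take $\kappa=f_-(\rho/\Delta)^\nu$.

Fix a tree and a depth $t$. Let $R$ be the cell containing $x$ in the truncated partition, and let $d_t=\operatorname{diam}R$. With $\eta_n$ as in Lemma 2, the event $\eta_n\le\gamma^{t+1}/2$ has probability tending to one. On this event $\mu_n(R)\ge\gamma^t>K_n/n$, so $R$ is split. Its child $R''$ not containing $x$ has $\mu_n(R'')\ge\gamma^{t+1}\ge2\eta_n$, and therefore
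$$
f_+\operatorname{vol}(R'')\ge\mu(R'')\ge\tfrac12\mu_n(R'')\ge\tfrac\gamma2\mu_n(R)\ge\tfrac\gamma4\mu(R)\ge\tfrac{\gamma\kappa}4\operatorname{vol}(R).
$$
These volumes are positive, so the cut removes at least a fraction $\lambda=\gamma\kappa/(4f_+)$ of the chosen side. Assumption 3 now gives
$$
\mathbb Ed_{t+1}\le(1-\lambda C_0)\,\mathbb Ed_t+o(1)
$$
as $n\to\infty$, uniformly over the trees. As in Lemma 2, it follows that $\mathbb ED_n(x)\to0$. Step 1 of the proof of Theorem 1, with $x$ in place of $X$, completes the argument. $\square$

We make no claim about pointwise consistency for forests that are not honest.

## 7. Conclusion

We have proved the conditional coverage theorem of WLZZ from one inequality for weighted quantiles, one recursion for leaf diameters, and the monotonicity of a common shift. Measuring errors in probabilities throughout removes the intermediate consistency theorems from the argument, along with the assumptions they require.

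## References

Bazzani, M., Dasgupta, S., 2026. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

Bettinger, J., Portier, F., Saumard, A., 2026. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Bladt, M., Lemvig, R.F., 2026. Consistency of honest decision trees and random forests. arXiv:2601.14991.

Devroye, L., Györfi, L., Lugosi, G., 1996. *A Probabilistic Theory of Pattern Recognition*. Springer.

Duchi, J.C., 2025. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220.

Elie-Dit-Cosaque, K., Maume-Deschamps, V., 2020. Random forest estimation of conditional distribution functions and conditional quantiles. arXiv:2006.06998.

Hong, L.J., Jiang, G., 2019. Offline simulation online application: A new framework of simulation-based decision making. *Asia-Pacific Journal of Operational Research* 36, 1940015.

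Isaev, R., Conrad, A., Belomestny, D., Moulines, E., Samsonov, S., 2026. Conformalized quantile regression and minimax limits of fixed-score calibration under known covariate shift. arXiv:2609.24929.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J., Wasserman, L., 2018. Distribution-free predictive inference for regression. *Journal of the American Statistical Association* 113, 1094–1111.

Meinshausen, N., 2006. Quantile regression forests. *Journal of Machine Learning Research* 7, 983–999.

Romano, Y., Patterson, E., Candès, E.J., 2019. Conformalized quantile regression. *Advances in Neural Information Processing Systems* 32, 3543–3553.

Sesia, M., Candès, E.J., 2020. A comparison of some conformal quantile regression methods. *Stat* 9, e261.

Stone, C.J., 1977. Consistent nonparametric regression. *The Annals of Statistics* 5, 595–620.

Vapnik, V.N., Chervonenkis, A.Ya., 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 264–280.

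Wager, S., Athey, S., 2018. Estimation and inference of heterogeneous treatment effects using random forests. *Journal of the American Statistical Association* 113, 1228–1242.

Wang, D.-Y., Liang, G., Zhang, K., Zhu, Q., 2026. Reliable real-time Value at Risk estimation via quantile regression forest with conformal calibration. arXiv:2602.01912.
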